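# The Price of Not Observing the Age: Sharp Equal-Budget Bounds for Pricing Fresh Information under Time-Varying Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content provider can keep its information fresh by paying passing users to sample. In the pricing model of Wang and Duan, the price reacts to the expected age of information (AoI) and never to the realized age, so the whole schedule is fixed in advance. We ask how much freshness this blindness costs at the same budget. We assume a fresh start, independent arrivals, and independent private costs with bounded continuous distributions. The arrival rates and cost distributions are known and may vary arbitrarily over time. For every truthful mechanism, even one that sees all future arrivals and bids, we construct a blind schedule that pays no more in expectation in any slot and at most doubles the root mean square of the expected age. This holds for every horizon and discount factor, with one additional slot if the age is read only at slot boundaries. The factor 2 is best possible over this class. For the ordinary mean age, the factor 2 known from stationary systems fails, and the sharp factor is $K=(e+1)/(e-1)\approx2.164$. We also find the sharp factor for every higher moment. For the multi-zone mean field cost, the worst-case root-mean-square factor over all numbers of zones lies between $K$ and $2K$.

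## 1 Introduction

Traffic reports and similar content lose their value quickly, and a provider without its own sensors must buy updates from users who happen to pass by. Wang and Duan [1] proposed dynamic posted prices for this task. Their provider balances its payments against the discounted sum of the *squared expected age*.

Their recursion for the expected age treats the price as independent of the realized age. Accordingly, their prices can all be published at time zero, and the provider offers the same reward whether the previous offer was just accepted or has been refused for an hour. We call such a schedule *blind*. It needs no live feedback, but it may buy two samples in quick succession and then none for a long time. How much fresher could the information be, for the same money, if the provider watched the age or even knew the future?

In stationary scheduling problems with a long-run average cost, ignoring the age loses a factor of 2 [2], [3]. The proofs compare geometric and equal inter-update times at a single rate. They do not apply when users come in rush hours, their costs change during the day, and the future is discounted. Nor can the two ages be compared at each time. After a long night, an adaptive provider can secure one update almost surely, while a blind provider spending the same amount may still fail with probability about $1/e$.

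Our main contributions are as follows. All assume a fresh start and independent users, as specified in Section 2.

- *Sharp factor for the squared expected age.* Every truthful mechanism is matched by a blind schedule with no larger expected payments and at most 4 times its time-integrated squared expected age (Proposition 3.2). The proof rests on a new cubic integral inequality. For uniform costs, a convex program gives deterministic prices with this guarantee.
- *Sharp factors for the mean age and its moments.* The same schedule increases the mean age by at most $K=(e+1)/(e-1)$, and one stochastic comparison bounds all higher moments (Proposition 3.1). Rush-hour markets show that none of these factors can be lowered (Proposition 4.1). Thus time variation makes blindness more costly for the usual AoI metric, but does not change the worst case for the metric of [1].
- *Mean field analysis for multiple zones.* When each zone also cares about the average age of all zones, the root-mean-square factor 2 fails. A bound of $2K$ holds for any number of zones (Proposition 5.1). We do not determine the exact constant in this case.

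Section 2 gives the model. Section 3 proves the upper bounds for a single zone, and Section 4 proves that they are tight. Section 5 treats multiple zones, and Section 6 concludes.

### 1.1 Related Work

Li and Duan [4] noted that pricing on the expected age cannot react to the actual age, and designed online prices that do. To our knowledge, the worst-case gap between the two kinds of pricing has not been determined.

The closest results are the factor-2 guarantees for stationary randomized scheduling by Kadota et al. [2] and Talak et al. [3], who also show tightness. The same factor appears earlier in periodic scheduling [5]. Randomized policies under renewal packet arrivals are analyzed in [6], [7]. All of these concern long-run averages in stationary systems. Work on non-stationary AoI, such as [8], [9], studies the competitive ratio or regret of age-aware policies in an unknown environment. Here the environment is known and the age is not observed.

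Replacing a mechanism by independent offers with the same marginals is the correlation gap method [10], [11], together with Myerson's payment formula [12]. Our proof of the cubic inequality borrows the use of Legendre moments and Bessel's inequality from the stability theory of delay systems [13].

## 2 System Model and Problem Formulation

There are slots $t=1,\dots,T$, and slot $t$ ends at time $t$. A user arrives in slot $t$ with probability $\alpha_t$. His private sampling cost has a continuous CDF $F_t$ on $[0,b]$. All arrivals and costs are independent. The basic model of [1] has constant $\alpha_t$ and uniform $F_t$.

Let $S$ be the set of slots in which a sample is bought, and let $\mathcal N(s',s)=|S\cap(s',s]|$. For real $s\in[0,T+1)$, the age is

$$A(s)=A_0+B(s),\qquad B(s)=\int_0^s \mathbf 1\{\mathcal N(s',s)=0\}\,ds', \tag{1}$$

where $A_0\ge0$ is a fixed transmission delay. Thus the age starts at $A_0$, grows at unit rate, and returns to $A_0$ at each update. At integer times this is the age process of [1], with slot labels shifted by one.

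**Definition 2.1.** A *blind schedule* is a possibly random price vector $(p_1,\dots,p_T)$ that is independent of all arrivals and costs. A user arriving in slot $t$ samples, and receives $p_t$, if his cost is at most $p_t$.

**Definition 2.2.** A *truthful mechanism* sees all arrivals and all reported costs, including future ones. It then selects and pays users, possibly at random. For every user and every cost in $[0,b]$, reporting truthfully maximizes his expected payment minus sampling cost, and this maximum is nonnegative. Expectations are over the other users, who report truthfully, and over the mechanism's randomness.

Every posted-price rule that reacts to the realized history is a truthful mechanism. We mark the quantities of a mechanism with a star.

Fix a discount factor $\rho\in(0,1]$. Let $\sigma$ be an independent random time in $[0,T+1)$ with density proportional to $\rho^{\lfloor s\rfloor}$. The mean age is $E[A(\sigma)]$. For the expected age $a(s)=E[A(s)]$, define

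$$\|a\|^2=E[a(\sigma)^2],\qquad |a|^2=E[a(\lfloor\sigma\rfloor)^2].$$

Up to normalization, $|a|^2$ is the age cost of [1], and $\|a\|^2$ is its time-integrated version.

The density of $\sigma$ is a nonnegative combination of the indicators of $[0,h)$ for $h=1,\dots,T+1$. It therefore suffices to prove each integral inequality below on these intervals, without discounting.

## 3 Analysis of Blind Pricing

### 3.1 Matching a Mechanism Slot by Slot

Fix a truthful mechanism and let $\theta_t=\Pr(t\in S^*)$. The following reduction is standard [11], [12].

**Lemma 3.1.** There is a blind schedule with independent prices that buys a sample in slot $t$ with probability $\theta_t$ and pays no more than the mechanism in expectation in each slot. If each $\xi F_t^{-1}(\xi)$ is convex in $\xi$, the prices can be deterministic.

**Proof:** Let $\gamma(\pi)$ be the probability that a user in slot $t$ who reports $\pi$ is selected. By truthfulness, his utility is convex in his cost, with subgradient $-\gamma$, and it is nonnegative at $b$. Hence $\gamma$ is nonincreasing, and his expected payment is at least

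$$\pi\gamma(\pi)+\int_\pi^b\gamma(\xi)\,d\xi .$$

Draw $p_t\in[0,b]$ with $\Pr(p_t\ge\pi)=\gamma(\pi)$ at all but countably many $\pi$. The displayed quantity then equals $E[p_t\mathbf 1\{p_t\ge\pi\}]$ at these $\pi$. Since $F_t$ is continuous, the first claim follows.

Under the convexity assumption, Jensen's inequality lets us replace $p_t$ by $F_t^{-1}(\theta_t/\alpha_t)$ whenever $\alpha_t>0$. ∎

We call this the *matched schedule*. Put $R(s)=\sum_{t\le s}\theta_t$ and $z=1/e$. Then $E[\mathcal N^*(s',s)]=R(s)-R(s')$. Independence and Jensen's inequality give, for the matched schedule,

$$\Pr(\mathcal N(s',s)=0)\le e^{-(R(s)-R(s'))}\le E\big[z^{\mathcal N^*(s',s)}\big]. \tag{2}$$

For the mechanism, the union bound gives

$$\Pr(\mathcal N^*(s',s)=0)\ge\big(1-R(s)+R(s')\big)_+ . \tag{3}$$

The age bounds below use only that $S^*$ is a random set with marginals $\theta_t$.

### 3.2 Mean Age and Higher Moments

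Let $Z$ be independent of everything else, with

$$\Pr(Z=j)=j(1-z)^2z^{j-1},\qquad j\ge1.$$

Write $K_j=E[Z^j]$. In particular,

$$K=K_1=\frac{e+1}{e-1}\approx2.164,\qquad K_2=\frac{e^2+4e+1}{(e-1)^2}\approx6.524 .$$

**Lemma 3.2.** Let $I$ be a bounded interval and $S$ a fixed finite set. For $s\in I$, let $B_S(s)$ be the time since the last point of $S$ or the left end of $I$, whichever is later. Obtain $\tilde S$ by deleting each point of $S$ independently with probability $z$. Then, for every nondecreasing $\psi\ge0$,

$$E\int_I\psi(B_{\tilde S}(s))\,ds\le E\int_I\psi(ZB_S(s))\,ds .$$

In particular, taking $\psi(s)=s$ and integrating over pairs $s'<s$ in $I$,

$$\iint z^{\mathcal N(s',s)}\,ds'ds\le K\iint\mathbf 1\{\mathcal N(s',s)=0\}\,ds'ds. \tag{4}$$

**Proof:** Let $\Delta_i$ be the lengths of the gaps into which $S$ cuts $I$. Extend this sequence by zeros to all $i\in\mathbb Z$. This places infinitely many dummy points at both ends of $I$, and we thin them too.

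A given run of $j$ consecutive gaps becomes exactly one gap with probability $(1-z)^2z^{j-1}$. The function $\Phi(r)=\int_0^r\psi$ is convex, so

$$\sum_i\Phi(\Delta_i+\dots+\Delta_{i+j-1})\le\sum_i\Phi(j\Delta_i)=j\int_I\psi(jB_S(s))\,ds .$$

Multiply by $(1-z)^2z^{j-1}$ and sum over $j$. ∎

**Proposition 3.1.** Under the matched schedule, $A(\sigma)$ is stochastically dominated by $ZA^*(\sigma)$. Hence, for every integer $j\ge1$,

$$E[A(\sigma)^j]\le K_j\,E[A^*(\sigma)^j].$$

**Proof:** The last term of (2) is the probability that the thinned set $\tilde S^*$ misses $(s',s]$. Thus $B(s)$ is stochastically dominated by $B_{\tilde S^*}(s)$.

Apply Lemma 3.2 on each $[0,h)$, conditionally on $S^*$. It follows that $B(\sigma)$ is stochastically dominated by $ZB^*(\sigma)$. Finally, $A_0+ZB^*\le ZA^*$. ∎

### 3.3 Squared Expected Age

We now state the main result. Its constant is smaller than the one for the mean age.

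**Proposition 3.2.** In the model of Section 2, the matched schedule of any truthful mechanism satisfies

$$\|a\|\le2\|a^*\|\qquad\text{and}\qquad |a|\le2|a^*|+1 .$$

The proof uses the cumulative purchase probability $R$ as a clock. This reduces the claim to the following inequality, which is proved in Section 3.4.

**Lemma 3.3.** Let $r_0,\dots,r_{h-1}$ be real numbers. For $u\in\mathbb R$, put $v_t=u-r_t$ and

$$x(u)=\sum_{v_t\ge0}e^{-v_t},\qquad \ell(u)=\sum_{0\le v_t<1}(1-v_t),\qquad L(u)=\#\{t:0\le v_t<1\}.$$

Then

$$\int_{\mathbb R}x^3\,du\le4\int_{\mathbb R}\ell^2L\,du .$$

**Proof of Proposition 3.2:** By (1)–(3), we have $E[B(s)]\le X(s)$ and $E[B^*(s)]\ge Y(s)$, where

$$X(s)=\int_0^se^{-(R(s)-R(s'))}ds',\qquad Y(s)=\int_0^s\big(1-R(s)+R(s')\big)_+ds'. \tag{5}$$

Both functions have slope 1 on each interval $[t,t+1)$.

Take $r_t=R(t)$ in Lemma 3.3. Between the points $r_t$, the functions $x$ and $\ell$ are continuous, with $x'=-x$ and $\ell'=-L$ almost everywhere. At $r_t$, the function $x$ jumps from $X(t)$ to $X(t)+1$, and $\ell$ jumps from $Y(t)$ to $Y(t)+1$. Here coincident points are processed in order of $t$.

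Both $x^3/3$ and $\ell^3/3$ vanish at $\pm\infty$, so the total jump of each equals its total decay. Therefore

$$\int_0^hX^2\,ds=\int x^3\,du\le4\int\ell^2L\,du=4\int_0^hY^2\,ds .$$

This gives $\|EB\|^2\le4\|EB^*\|^2$. Now

$$\|a\|^2=A_0^2+2A_0E[B(\sigma)]+\|EB\|^2 .$$

Proposition 3.1 with $A_0=0$ bounds the middle term with the factor $K<4$. Hence $\|a\|^2\le4\|a^*\|^2$.

For the second claim, note that $\|a\|^2=|a|^2+E[a(\lfloor\sigma\rfloor)]+1/3$, and likewise for $a^*$. The middle term lies between $0$ and $|a|$. Thus $|a|^2\le4|a^*|^2+4|a^*|+1$. ∎

For uniform costs on $[0,b]$, the provider need not know the optimal mechanism. Given a budget $\mathcal B$, it can solve

$$\min_{0\le\theta_t\le\alpha_t}\|A_0+Y\|^2\quad\text{s.t.}\quad\sum_{t:\alpha_t>0}\rho^{t-1}\,b\theta_t^2/\alpha_t\le\mathcal B,$$

and post $p_t=b\theta_t/\alpha_t$. The program is convex because each $Y(s)$ is nonnegative and convex in $\theta$. By Lemma 3.1 and (3), its value is at most $\|a^*\|^2$ for every truthful mechanism whose discounted expected payment is at most $\mathcal B$.

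To compare the posted prices with this value, use systematic sampling [14]: draw $U$ uniformly from $[0,1)$, and select $t$ if $(R(t-1),R(t)]$ meets $U+\mathbb Z$. This random set has marginals $\theta_t$ and attains equality in (3). Applying the proof above to it shows that the prices satisfy $\|a\|\le2\|A_0+Y\|\le 2\|a^*\|$.

### 3.4 Proof of the Cubic Inequality

We add an exact derivative to $14(4\ell^2L-x^3)$ and show that the sum is pointwise nonnegative.

**Proof of Lemma 3.3:**

*Step 1: Variables and constraints.* Let $\tau(u)=\#\{t:r_t\le u\}$. For $0\le v\le1$, put

$$\zeta(v)=\tau(u-v)-\int_0^1\tau(u-v')\,dv' .$$

This function is nonincreasing and has mean zero. Its end values are $\zeta(0)=\ell$ and $\zeta(1)=-m$, where $m=L-\ell$. With all integrals taken over $v\in[0,1]$, define

$$y=x-\ell,\qquad q=3\int(1-2v)\zeta,\qquad J=\int(6v^2-6v+1)\zeta,$$

$$W=3\int\big(\zeta-y(1-2v)\big)^2,\qquad M=\int\zeta^3,$$

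and

$$f=\ell-y,\quad g=m-y,\quad k=q-y,\quad c=f+g,\quad d=g-f .$$

Then $L=2y+c$ and $W=3\int\zeta^2-2qy+y^2$. We claim that

$$y\ge0,\qquad |d|\le 2y+c,\qquad d\le3y,\qquad 0\le q\le\tfrac34(2y+c), \tag{6}$$

$$k^2+15J^2\le W\le y^2+qc . \tag{7}$$

For (6), consider one point with $v=v_t\in[0,1)$. It contributes $1$ to $L$, $2v-1$ to $d$, and $3v(1-v)$ to $q$. Its contribution to $y$ is

$$e^{-v}-1+v\ge v^2/3\ge(2v-1)/3.$$

A point with $v_t\ge1$ contributes positively to $y$ and nothing to $L$, $d$ or $q$. Summing proves (6).

The lower bound in (7) is Bessel's inequality for $\zeta-y(1-2v)$ and the orthogonal polynomials $1-2v$ and $6v^2-6v+1$. Their squared norms are $1/3$ and $1/5$, and the two inner products are $k/3$ and $J$. The upper bound follows from the monotonicity of $\zeta$:

$$\int\zeta^2=\tfrac12\iint(\zeta(v)-\zeta(v'))^2\le\tfrac L2\iint|\zeta(v)-\zeta(v')|=\tfrac13Lq .$$

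*Step 2: An identity.* The functions $y,q,J,W,M$ are Lipschitz in $u$. For a polynomial $P$ and an integer $j\ge1$, differentiating the moving window gives, almost everywhere,

$$\frac d{du}\int P\zeta^j=P(0)\ell^j-P(1)(-m)^j+\int P'\zeta^j-jL\int P\zeta^{j-1}.$$

Together with $y'=L-x$, this yields

$$y'=g,\qquad k'=3f-4g,\qquad J'=c-2k,$$

$$W'=3(f^2-g^2)-2kg,\qquad M'=\ell^3+m^3-L(W+y^2+2yk).$$

Define $V=V_1+V_2+V_3$ by

$$V_1=-\tfrac{616}9y^3-\tfrac{112}3y^2k-2yk^2+\tfrac29k^3,\qquad V_2=-\tfrac{10}3(7y+k)W,\qquad V_3=2y^2J-M .$$

Using $\ell=y+f$, $m=y+g$ and $x=2y+f$, we obtain

$$\begin{aligned}
14(4\ell^2L-x^3)&=y^2(112f+56g)+y(140f^2+112fg)+42f^3+56f^2g,\\
V_1'&=-y^2(112f+56g)-yk\big(12f+\tfrac{176}3g\big)+k^2\big(2f-\tfrac{14}3g\big),\\
V_2'&=-10cW+(7y+k)\big(10(g^2-f^2)+\tfrac{20}3kg\big),\\
V_3'&=(2y+c)W+2ykc-3y(f^2+g^2)-f^3-g^3+4ygJ .
\end{aligned}$$

The sum of these four lines is

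$$\begin{aligned}\Gamma={}&y(67f^2+112fg+67g^2)+41f^3+56f^2g-g^3\\&+10kc(d-y)+2ck^2+(2y-9c)W+4ygJ .\end{aligned}$$

Since $V$ vanishes at $\pm\infty$, it remains to prove $\Gamma\ge0$.

*Step 3: Nonnegativity.* All variables vanish for $u<\min r_t$, and $y>0$ for $u>\min r_t$. By homogeneity, with $W$ of degree two, we may take $y=1$. All decimals below are exact.

By (7) and $g^2\le(c^2+d^2)/2$,

$$4gJ\ge-3J^2-\tfrac43g^2\ge-\tfrac15(W-k^2)-\tfrac23(c^2+d^2).$$

Substitute $f=(c-d)/2$ and $g=(c+d)/2$. The quadratic form in $\Gamma$ becomes $61.5c^2+5.5d^2$, and we get

$$\Gamma\ge60c^2+4.8d^2+12c^3-22.75c^2d+8cd^2+1.75d^3+10kcd+\Psi, \tag{8}$$

where

$$\Psi=(1.8-9c)W+(0.2+2c)k^2-10kc .$$

*Case 1: $c\le0$.* Put $\beta=-c$ and $\eta=|d|$. Using $W\ge k^2$ and completing two squares,

$$\Psi+10kcd\ge(2k^2+10k\beta)+\beta(7k^2-10kd)\ge-12.5\beta^2-3.6\beta\eta^2 .$$

The quadratic terms left in (8) are $47.5\beta^2+4.8\eta^2$. By (6), $(\beta+\eta)/2\le1$, so multiplying them by $(\beta+\eta)/2$ can only lower the bound. This gives

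$$\Gamma\ge\begin{cases}11.75\beta^3+\beta^2\eta-9.2\beta\eta^2+4.15\eta^3,&d\ge0,\\ 11.75\beta^3+\eta(46.5\beta^2-9.2\beta\eta+0.65\eta^2),&d\le0.\end{cases}$$

The first expression is nonnegative because $8\beta^3+2\eta^3+2\eta^3\ge3\sqrt[3]{32}\,\beta\eta^2$ and $3\sqrt[3]{32}>9.2$. The second is nonnegative because $9.2^2<4\cdot46.5\cdot0.65$.

*Case 2: $c\ge0$.* We first show that

$$\Psi\ge-24c^2-9qc^2. \tag{9}$$

If $c\ge0.2$, use $W\le1+qc$, $k=q-1$ and $q\le1.5+0.75c$ to obtain

$$\Psi\ge1.8+c-8.2qc-9qc^2\ge1.8-11.3c-6.15c^2-9qc^2 .$$

Then (9) follows from $11.3^2<4\cdot1.8\cdot17.85$.

If $c\le0.2$, then $W\ge k^2$ gives $\Psi\ge(2-7c)k^2-10kc$. This is nonnegative for $k\le0$. For $k>0$ we have $q>1$ and $k\le0.65$, so $\Psi\ge2k^2-15kc\ge-29c^2$. This again implies (9).

Combining (8) and (9),

$$\Gamma\ge36c^2-10cd+12c^3-22.75c^2d+d^2(4.8+8c+1.75d)+qc(10d-9c).$$

Suppose $10d\ge9c$. Then $0\le d\le3$, and we drop the last term. Since $36c^2-10cd+4.8d^2\ge30c^2\ge10c^2d$,

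$$\Gamma\ge c(12c^2-12.75cd+8d^2)\ge0 .$$

Suppose instead $10d<9c$. Replacing $q$ by its upper bound $1.5+0.75c$ gives

$$\Gamma\ge22.5c^2+5cd+5.25c^3-15.25c^2d+d^2(4.8+8c+1.75d).$$

If $0\le d\le3$, then $22.5c^2\ge7.5c^2d$, so

$$\Gamma\ge c(5.25c^2-7.75cd+8d^2)\ge0.$$

If $d<0$, then $d\ge-2-c$ makes the last bracket at least $1.3$, so

$$\Gamma\ge22.5c^2+5cd+1.3d^2\ge0.$$

Each of these three final quadratic forms has negative discriminant. ∎

## 4 Tightness Analysis of Blind Pricing

The constants of Section 3 cannot be improved, even if the blind provider may move its budget freely between slots and its competitor has no knowledge of the future.

**Proposition 4.1.** For every $C<2$, there are a market with $\rho=1$ and an adaptive posted-price rule such that every blind schedule with no larger total expected payment has

$$\|a\|>C\|a^*\|.$$

For every integer $j\ge1$ and every $C<K_j$, the same statement holds with $E[A(\sigma)^j]>C\,E[A^*(\sigma)^j]$.

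**Proof:** Let the costs be uniform on $[1,1+\epsilon]$, and let $T+1=nD$. We view the horizon as $D$ days of length $n$. Put $\nu=\lceil\sqrt n\rceil$. For an offset $\varphi\in\{0,\dots,n-\nu-1\}$, the *window* of day $i\in\{0,\dots,D-1\}$ consists of the slots $in+\varphi+1,\dots,in+\varphi+\nu$. In both markets below, $\alpha_t\le\epsilon$, with equality in the windows. We let $n\to\infty$ first, and then $D\to\infty$ and $\epsilon\to0$.

The adaptive rule offers $1+\epsilon$ in each window until one user accepts, and offers 0 otherwise. It pays at most $(1+\epsilon)D$. With probability at least $1-D(1-\epsilon)^\nu\to1$, it succeeds in every window. In that event,

$$B^*(s)\le(s-\varphi)\bmod n\quad\text{outside the windows.} \tag{10}$$

The windows fill a vanishing fraction of the time, and $B^*\le nD$ always.

Now take any blind schedule within this budget. Put

$$\lambda_t=\frac{\alpha_tF_t(p_t)}{1-\epsilon},\qquad\kappa=\frac{1+\epsilon}{1-\epsilon}.$$

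Every purchase costs at least 1, so $E\sum_t\lambda_t\le\kappa D$. Given the prices, a set of slots contains no update with probability at least $\exp(-\sum\lambda_t)$, where the sum runs over that set.

*A constant market.* Let $\alpha_t=\epsilon$ for all $t$, and let the adaptive rule choose $\varphi$ uniformly at random. By (10), $a^*(s)\le n/2+o(n)$ uniformly in $s$.

Fix $0<\xi<D$. Given $\sigma\ge n\xi$, each slot lies in $(\sigma-n\xi,\sigma]$ with probability at most $\xi/(D-\xi)$. Jensen's inequality gives

$$\Pr(B(\sigma)\ge n\xi)\ge\Big(1-\frac\xi D\Big)\exp\Big(-\frac{\kappa D\xi}{D-\xi}\Big). \tag{11}$$

The right side tends to $e^{-\xi}$. Integrating over $\xi$ yields $\|a\|\ge E[B(\sigma)]\ge(1-o(1))n$, which proves the first claim.

*A rush-hour market.* Fix $\varphi=0$, and let $\alpha_t=0$ outside the windows. Write $\sigma=n(i+U)$, where the day $i$ and $U\in[0,1)$ are independent and uniform. By (10),

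$$E[A^*(\sigma)^j]\le(1+o(1))\,n^jE[U^j].$$

Let $G$ be the largest integer $r\le i$ such that the blind schedule buys nothing on days $i-r+1,\dots,i$. Then $G$ is independent of $U$, and $B(\sigma)\ge n(G+U)-\nu$.

Given $i\ge r$, each day is among these $r$ days with probability at most $r/(D-r)$. Hence $\Pr(G\ge r)$ is at least the right side of (11) with $\xi=r$, which tends to $z^r$.

In the limit, $B(\sigma)/n$ therefore dominates $G_\infty+U$, where $\Pr(G_\infty\ge r)=z^r$. Both $G_\infty+U$ and $ZU$ have density $(1-z)z^r$ on $(r,r+1)$. Consequently,

$$E[A(\sigma)^j]\ge(1-o(1))\,n^jK_jE[U^j],$$

uniformly over blind schedules within the budget. ∎

Since $|a|$ and $\|a\|$ differ by at most 1, the factor 2 is also sharp for $|a|$.

## 5 Blind Pricing and Mean Field Analysis for Multi-zone AoI System

### 5.1 Modelling of Multi-zone AoI System

Consider $N$ zones, each as in Section 2, with its own arrival rates and cost distributions. Arrivals may be correlated across zones, while each cost remains independent of everything else. As in [1], zone $i$ has a weight $w_i\in[0,1]$ and is charged the square of

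$$\bar a_i=w_ia_i+(1-w_i)\phi,\qquad\phi=\frac1N\sum_{j=1}^Na_j .$$

The benchmark is a central truthful mechanism that sees all zones and the whole future. Lemma 3.1 gives a matched schedule in each zone. These schedules are prescribed to the zones, and we do not claim that they form an equilibrium.

### 5.2 Analysis of the Mean Field Cost

Proposition 3.2 does not control the cross terms between zones. We handle them with the one-sided maximal function

$$\mathcal M\chi(s)=\sup_{r>s}\frac1{r-s}\int_s^r\chi .$$

For $\chi\ge0$ in $L^2(\mathbb R)$, the Hardy–Littlewood maximal theorem [15] states that $\int(\mathcal M\chi)^2\le4\int\chi^2$.

**Proposition 5.1.** For all $N$ and all weights, the matched schedules satisfy

$$\|\bar a_i\|\le2K\|\bar a_i^*\|\quad\text{for every }i.$$

No factor below $K$ holds for all such systems, even for the best blind schedules whose total expected payment in each zone is at most that of the mechanism.

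**Proof:** Fix $h$ and a bounded function $\chi\ge0$ supported on $[0,h]$. Let $\Omega(s',s)$ be the infimum of $\mathcal M\chi$ on $(s',s)$. We first show that, for $r>s'$,

$$\int_{s'}^r\chi(s)\,ds\le\int_{s'}^r\Omega(s',s)\,ds. \tag{12}$$

Let $H$ be the least concave majorant of $s\mapsto\int_{s'}^s\chi$ on $[s',r]$. The two functions agree at both endpoints. For $s\in(s',r)$, let $\bar s\ge s$ be their first contact point. The left derivatives of $H$ at $s$ and $\bar s$ are equal. For every $\xi\in(s',s)$,

$$\mathcal M\chi(\xi)\ge\frac{H(\bar s)-H(\xi)}{\bar s-\xi}\ge H'(s-).$$

Taking the infimum over $\xi$ and integrating over $s$ proves (12).

Fix one zone and one realization of the mechanism. For fixed $s'$, the function $s\mapsto z^{\mathcal N^*(s',s)}\mathbf 1\{s<h\}$ is nonnegative and nonincreasing. So (12) gives, with integrals over $0<s'<s<h$,

$$\iint\chi(s)\,z^{\mathcal N^*(s',s)}\le\iint\Omega(s',s)\,z^{\mathcal N^*(s',s)} .$$

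The sets $O_\lambda=\{\mathcal M\chi>\lambda\}\cap(0,h)$ are open, and

$$\Omega(s',s)=\int_0^\infty\mathbf 1\{(s',s)\subset O_\lambda\}\,d\lambda.$$

Apply (4) on each component interval of $O_\lambda$. The last double integral is then at most

$$K\int_0^\infty\!\!\int_{O_\lambda}B^*(s)\,ds\,d\lambda=K\int_0^h\mathcal M\chi\cdot B^* .$$

Take expectations and use (2). Since $\chi\le\mathcal M\chi$ almost everywhere, we may also add the delay. This gives, in every zone $j$,

$$\int_0^h\chi\,a_j\le K\int_0^h\mathcal M\chi\cdot a_j^* .$$

The same inequality holds for the nonnegative combinations $\bar a_i$ and $\bar a_i^*$. Choose $\chi=\bar a_i\mathbf 1_{[0,h)}$. The Cauchy–Schwarz inequality and the maximal theorem yield

$$\int_0^h\bar a_i^2\le4K^2\int_0^h(\bar a_i^*)^2,$$

which proves the upper bound.

For the lower bound, take $\rho=1$ and $w_i=0$. Give zone $i$ the rush-hour market of Section 4 with offset $(i-1)n/N$, where $N$ divides $n$. Averaging (10) over the zones gives

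$$\|\phi^*\|\le\big(\tfrac12+\tfrac1N+o(1)\big)n .$$

The rush-hour lower bound, applied to the $D-1$ complete shifted days of each zone, gives $E[A_i(\sigma)]\ge(K/2-o(1))n$ for every blind schedule within that zone's budget. Hence $\|\phi\|\ge E[\phi(\sigma)]\ge(K/2-o(1))n$. Letting $N\to\infty$ completes the proof. ∎

## 6 Conclusion

We have determined what a provider loses, at equal expected payment, by fixing its prices in advance. With independent users and a fresh start, the worst-case loss over all time-varying markets is exactly 2 for the root mean square of the expected age, and exactly $(e+1)/(e-1)$ for the mean age. Mean field coupling raises the first factor, but keeps it bounded independently of the number of zones.

Our bound also gives a factor of 4 for the sum of the time-integrated squared expected age and the payments. We do not claim that 4 is sharp for this sum, or that our constants are sharp when costs are restricted to be uniform on $[0,b]$. These constants, and the exact multi-zone factor, remain open.
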